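# Order threshold for optimal-$k$ difference sequences under $m$-dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent errors on an equally spaced design, the optimal-$k$ difference sequences of Dai, Tong and Tong remove a polynomial trend of degree $k$ at every order $r>k$. We ask how far this family extends when the variance estimator must stay unbiased for all stationary $m$-dependent errors. The usual device of spacing the weights $m+1$ apart needs order $(k+1)(m+1)$. We determine the smallest possible order to within an absolute constant times $m+1$, uniformly in $k$ and $m$, and exactly when $m=1$. It is governed by the extreme zeros of Gegenbauer polynomials, and is asymptotic to $(2/\pi)(k+1)(m+1)$ as $k,m\to\infty$. For smaller $r$, no sum of nonnegative functions of $r+1$ consecutive observations is unbiased for all these trends and errors, even if the errors are Gaussian. For fixed $k$ and large $r/(m+1)$, we also find the smallest excess variance that such a sequence can have at independent errors. It is asymptotically $m+1$ times smaller than the best value for spaced weights.

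## 1 Introduction

Nonparametric regression describes how a response varies with a covariate without fixing a functional form. We work with the model
$$
Y_i=g(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{1}
$$
where $g$ is unknown and the errors are stationary with mean zero, variance $\sigma^2>0$ and autocovariances $\gamma_c$. We take the errors to be $m$-dependent for a known $m$, so that $\gamma_c=0$ for $c>m$.

Confidence bands, tests and bandwidth rules all require a value for $\sigma^2$. Difference-based methods supply one without fitting $g$, through
$$
\hat\sigma^2=\frac1{n-r}\sum_{i=1}^{n-r}\Big(\sum_{j=0}^r d_jY_{i+j}\Big)^2,\qquad \sum_{j=0}^r d_j=0,\quad \sum_{j=0}^r d_j^2=1. \tag{2}
$$
We call $d=(d_0,\dots,d_r)$ a difference sequence of order $r$, and we allow its end weights to vanish.

For independent errors, Gasser et al. (1986) chose $d$ to reduce the bias and Hall et al. (1990) chose it to reduce the variance. Dette et al. (1998) compared the two choices. Dai et al. (2022) connected them by the *optimal-$k$ difference sequence*, which has the least asymptotic variance among sequences that annihilate polynomials of degree $k$. There is one for every pair in the triangle $0\le k<r$. They proposed carrying the construction over to problems with correlated errors.

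Some change is needed for that purpose. Their recommended sequence $(1,0,-3,2)/\sqrt{14}$ estimates $4\sigma^2/7$ when $m=1$ and $\gamma_1=\sigma^2/2$. The standard remedy is to leave gaps between the weights, as in Herrmann et al. (1992), Tecuapetla-Gómez and Munk (2017), Levine and Tecuapetla-Gómez (2019) and Chan (2022). Removing a trend of degree $k$ then takes order $(k+1)(m+1)$. Hall and Van Keilegom (2003) instead averaged squared first differences over a range of large lags, which corresponds to $k=0$. Counting constraints suggests that order $k+m+1$ might be enough. To our knowledge, the true order has not been determined.

In this paper, we show that the smallest order is
$$
r_{k,m}=\frac{k+\alpha\,(k\cos^2\phi_0)^{1/3}+O(1)}{\sin\phi_0},\qquad \phi_0=\frac{\pi}{2(m+1)}, \tag{3}
$$
uniformly in $k\ge0$ and $m\ge1$. Here $\alpha=2^{-1/3}\alpha_0=1.8557\ldots$, and $-\alpha_0$ is the largest zero of the Airy function. To first order, the triangle $k<r$ therefore shrinks to the wedge $k<r\sin\phi_0$. The same threshold holds for unbiased estimation by arbitrary sums of nonnegative functions of $r+1$ consecutive observations. Far above the threshold, protection against dependence costs almost nothing in the variance criterion of Dai et al. (2022).

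Several ingredients are classical. The lower bound combines an extremal polynomial of Fejér (1916) with Chebyshev's quadrature argument (Szegő, 1975, Section 7.72). The leading term of (3) is suggested by the work of Lachance et al. (1979), in which a multiple zero forces a polynomial to be small on an arc. The existence of nonnegative unbiased estimators of variance components was studied by LaMotte (1973), Pukelsheim (1981) and Ghosh (1996). The main work here is a construction that matches the lower bound uniformly in both parameters.

Section 2 recalls the two existing constructions. Section 3 introduces the new sequences and gives their smallest order and their variance criterion. Section 4 turns to estimators, Section 5 gives examples, and Section 6 concludes. All proofs are in Appendix A.

## 2 Optimal-$k$ and gapped difference sequences

Write $K=k+1$ and $M=m+1$, and let
$$
C_p=\frac1{p!}\sum_{j=0}^r j^pd_j,\qquad D_c=\sum_{j=0}^{r-c}d_jd_{j+c},
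$$
with $D_c=0$ for $c>r$. Let $\mathcal T_r$ be the space of real cosine polynomials of degree at most $r$, and let $\langle\cdot\rangle$ denote the average over $[-\pi,\pi]$. The *symbol* of $d$ is
$$
f(\theta)=\Big|\sum_j d_je^{\mathrm ij\theta}\Big|^2=1+2\sum_{c=1}^rD_c\cos c\theta .
$$
With $s(\theta)=\sigma^2+2\sum_{c=1}^m\gamma_c\cos c\theta$, we have
$$
E\hat\sigma^2=\langle fs\rangle+\frac1{n-r}\sum_{i=1}^{n-r}\Big\{\sum_jd_jg(x_{i+j})\Big\}^2,\qquad \langle fs\rangle=\sigma^2+2\sum_{c=1}^mD_c\gamma_c. \tag{4}
$$

The conditions $C_0=\dots=C_k=0$ say that $\sum_jd_jz^j$ is divisible by $(1-z)^K$. By the Fejér–Riesz theorem (Szegő, 1975, Theorem 1.2.1), every nonnegative member of $\mathcal T_r$ is the squared modulus, on the unit circle, of a real polynomial of degree at most $r$. The symbols of the sequences with $C_0=\dots=C_k=0$ are therefore exactly the members of the compact convex set
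$$
\mathcal F_{r,k}=\{f\in\mathcal T_r:\ f\ge0,\ \langle f\rangle=1,\ (1-\cos\theta)^K\text{ divides }f\}.
$$

### 2.1 Optimal-$k$ difference sequence

For independent errors with a finite fourth moment and a smooth mean,
$$
n\operatorname{var}(\hat\sigma^2)\to\operatorname{var}(\varepsilon^2)+4\sigma^4\delta,\qquad \delta=\sum_{c=1}^rD_c^2=\tfrac12\langle(f-1)^2\rangle \tag{5}
$$
(Hall et al., 1990). The optimal-$k$ sequence minimizes $\delta$ over $\mathcal F_{r,k}$, and we write $\delta_k(r)$ for the minimum. The divisibility condition is equivalent to
$$
\sum_cD_c=-\tfrac12,\qquad \sum_cc^{2j}D_c=0,\quad j=1,\dots,k. \tag{6}
$$
Dai et al. (2022) minimized $\delta$ under (6) by Lagrange multipliers, without imposing $f\ge0$. No harm results in their setting. Their symbol is a positive multiple of one minus the frequency response of a least squares smoother, and that response never exceeds one (Greville, 1966).

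### 2.2 Gapped difference sequence

A gapped sequence is obtained by inserting $m$ zeros between successive weights of a difference sequence. Its symbol changes from $f(\theta)$ to $f(M\theta)$, so $D_1=\dots=D_m=0$ and the autocovariances drop out of (4). A gapped sequence of order $r$ with $C_0=\dots=C_k=0$ exists if and only if $r\ge KM$, and its least possible $\delta$ is $\delta_k(\lfloor r/M\rfloor)$.

Theorem 5 in the arXiv version of Tecuapetla-Gómez and Munk (2017) states that gaps are necessary for consistency. However, (4) only requires a gap in the autocorrelations $D_c$. For example, $(1,2,1,-4)/\sqrt{22}$ has $C_0=D_1=0$ and no zero weight.

## 3 Optimal-$(k,m)$ difference sequence

### 3.1 Definition

A *$(k,m)$-sequence* is a difference sequence with
$$
C_0=\dots=C_k=0\quad\text{and}\quad D_1=\dots=D_m=0. \tag{7}
$$
By (4), these conditions hold if and only if $\hat\sigma^2$ is unbiased for all polynomial means of degree at most $k$ and all $m$-dependent errors. They are also necessary and sufficient for a bias of order $o(n^{-2k})$ for all smooth means and all such errors.

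Let $r_{k,m}$ be the smallest order of a $(k,m)$-sequence. For $r\ge r_{k,m}$, an *optimal-$(k,m)$ difference sequence* minimizes $\delta$ subject to (7). We denote the minimum by $\delta_{k,m}(r)$. Taking $m=0$ recovers the optimal-$k$ sequence.

### 3.2 Properties and generating procedure

For an integer $\nu>K$, let $\cos\zeta_\nu$, with $0<\zeta_\nu\le\pi/2$, be the largest zero of the Gegenbauer polynomial of degree $\nu-K$ and parameter $K$. Put
$$
N=\min\{\nu>K:\ \zeta_\nu\le\phi_0\},
$$
and let $j_\mu$ denote the first positive zero of the Bessel function $J_\mu$.

**Theorem 1.** *There is an absolute constant $A$ such that the following hold for all $k\ge0$ and $m\ge1$.*

*(a) The smallest order satisfies*
$$
N-(m+1)\ \le\ r_{k,m}\ \le\ N+A(m+1).
$$
*The lower bound is attained when $k=0$ or $m=1$.*

*(b) The expansion (3) holds with the $O(1)$ term bounded by an absolute constant. Moreover,*
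$$
r_{k,m}\ge\max\Big\{\frac{\sqrt{k(k+1)}}{\sin\phi_0},\ \frac2\pi\, j_{k+1/2}\,(m+1)\Big\}-(m+1).
$$

Thus $r_{k,1}\sim\sqrt2\,k$ as $k\to\infty$, against $2k$ for gapped sequences. As both $k$ and $m$ grow, $r_{k,m}/(KM)\to2/\pi$. For small $k$ there is little room to shorten the gapped sequence. When $k=1,2,3$, part (b) gives the lower bounds $1.86M$, $2.66M$ and $3.44M$, against the gapped orders $2M$, $3M$ and $4M$.

The equations (6) with $D_1=\dots=D_m=0$ form a Vandermonde system, which is solvable once $r\ge k+m+1$. The Lagrange calculation therefore returns an answer throughout the range $k+m+1\le r<r_{k,m}$, although no sequence exists there.

The next theorem concerns larger orders, where this obstruction disappears. For $r\ge k+m+1$, define the positive definite matrix
$$
V_{k,m}=\Big(\sum_{c=m+1}^rc^{2(i+j-2)}\Big)_{i,j=1}^{k+1}.
$$

**Theorem 2.** *(a) Let $r>k$, $m\ge1$ and $\rho=\{8m\,\delta_k(r)\}^{1/2}$. Then $\rho^2\le4m(k+1)/(r-k)$. If $\rho\le1/2$, a $(k,m)$-sequence of order $r+m$ exists and*
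$$
\delta_k(r+m)\le\delta_{k,m}(r+m)\le(1-\rho)^{-2}\delta_k(r).
$$

*(b) For each $k\ge0$ there is a constant $\kappa_k$ such that, for all $m\ge0$ and $r\ge\kappa_k(m+1)$,*
$$
\delta_{k,m}(r)=\tfrac14V_{k,m}^{-1}(1,1).
$$
*The minimum is attained at*
$$
D_c=-\tfrac12\sum_{j=0}^kV_{k,m}^{-1}(j+1,1)\,c^{2j},\qquad m<c\le r. \tag{8}
$$
*For fixed $k$, as $r/(m+1)\to\infty$, the product $r\,\delta_{k,m}(r)$ tends to a positive finite limit that depends only on $k$.*

By part (a), whenever $r/(KM)\to\infty$, protection against dependence costs at most $m$ further weights and a factor $1+o(1)$ in $\delta$. This holds uniformly in $k$. By part (b), for fixed $k$ and $r/M\to\infty$,
$$
\frac{\delta_k(\lfloor r/M\rfloor)}{\delta_{k,m}(r)}=(m+1)\{1+o(1)\}.
$$
The best gapped sequence thus has asymptotically $m+1$ times the excess variance that is needed.

Each proof gives a way to compute a symbol, from which the weights follow by Fejér–Riesz factorization. For Theorem 1, one solves a linear program for a convex combination of the explicit symbols in Lemma 3. For Theorem 2(b), one uses (8). For Theorem 2(a), one starts from an optimal-$k$ sequence, solves
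$$
\sum_{|a|\le m}W_aD_{|c-a|}=\mathbf 1\{c=0\},\qquad |c|\le m,
$$
and multiplies its symbol by $\sum_aW_ae^{\mathrm ia\theta}$.

## 4 Optimal-$(k,m)$ estimator

Insert a fixed optimal-$(k,m)$ sequence in (2). If $g$ has a continuous $(k+1)$th derivative, then (4) and Taylor's theorem give, for all $m$-dependent errors,
$$
\operatorname{bias}(\hat\sigma^2)=\frac{C_{k+1}^2}{n^{2k+2}}\int_0^1\{g^{(k+1)}(x)\}^2dx+o(n^{-2k-2}).
$$
This has the same form as the bias of the optimal-$k$ estimator under independence. At independent errors, the variance is given by (5) with $\delta=\delta_{k,m}(r)$. At dependent errors, it also involves the unknown autocovariances, and we make no optimality claim for it.

We now describe what happens at orders that are too small. Consider the Gaussian moving averages with spectral densities proportional to
$$
s_1(\theta)=\frac{\cos^2(M\theta/2)}{\{\cos\theta-\cos(\pi/M)\}^2},\qquad s_2(\theta)=(1-\cos\theta)\,s_1(\theta). \tag{9}
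$$
Both are $m$-dependent, by Lemma 2.

**Theorem 3.** *Let $k\ge0$, $m\ge1$ and $n>r\ge0$ in model (1).*

*(a) Suppose that $k<r<N-M$, and put $R=\sin^2\zeta_{r+M}/\sin^2\phi_0$. Then $R>1$ and $R\ge k(k+1)/\{(r+M)\sin\phi_0\}^2$. For every sequence of order $r$ with $C_0=\dots=C_k=0$, at least one of the two error processes in (9) gives, at $g=0$,*
$$
\frac{|E\hat\sigma^2-\sigma^2|}{\sigma^2}\ge\frac{R-1}{R+1}.
$$

*(b) Consider the estimators*
$$
\sum_{i=1}^{n-r}\psi_i(Y_i,\dots,Y_{i+r}),
$$
*where the $\psi_i$ are arbitrary nonnegative measurable functions. One of these estimators is unbiased for $\sigma^2$, for all polynomial means of degree at most $k$ and all stationary Gaussian $m$-dependent errors, if and only if $r\ge r_{k,m}$. In particular, a nonnegative unbiased estimator exists in this model if and only if $n>r_{k,m}$.*

The bias in part (a) does not decrease with $n$. Part (b) shows that unbiasedness below the threshold cannot be recovered by combining several sequences, by varying them with $i$, or by replacing the square with another nonnegative function.

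Nonnegativity is the only obstacle. At $r=k+m+1$, solve (6) with $D_1=\dots=D_m=0$, and write the resulting $f$ as $(2-2\cos\theta)^K\sum_{a=0}^mb_a\cos a\theta$. With $\Delta$ the forward difference, the statistic $\sum_ab_a\,\Delta^KY_i\,\Delta^KY_{i+a}$ has mean $\langle fs\rangle=\sigma^2$ in the model of part (b). Requiring nonnegativity thus raises the order from at most $k+m+1$ to about $(2/\pi)KM$ for large $k$ and $m$.

## 5 Numerical examples

The integer $N$ comes from the Gegenbauer recurrence. With $\pi_0=1$, $\pi_1=2\cos\phi_0$ and
$$
\pi_{l+1}=2\cos\phi_0\,\pi_l-\frac{l(l+2K-1)}{(l+K)(l+K-1)}\,\pi_{l-1},
$$
interlacing of zeros gives $N=K+\min\{l:\pi_l\le0\}$.

**Table 1.** The lower bound $N-M$, with the gapped order $KM$ in parentheses. The bound equals $r_{k,m}$ in the first row and wherever the two numbers agree.

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|---|
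| $m=1$ | 2 (2) | 4 (4) | 6 (6) | 8 (8) | 9 (10) | 11 (12) |
| $m=2$ | 3 (3) | 6 (6) | 9 (9) | 11 (12) | 13 (15) | 16 (18) |
| $m=4$ | 5 (5) | 10 (10) | 14 (15) | 18 (20) | 22 (25) | 25 (30) |
| $m=9$ | 10 (10) | 19 (20) | 27 (30) | 35 (40) | 43 (50) | 50 (60) |

For $m=1$, the gapped order is first beaten at $k=4$.

The case $k=m=1$ shows both sides of the threshold. At $r=3$, formula (8) gives $(D_2,D_3)=(-0.9,0.4)$. Then $f(\pi)=-1.6$, so no sequence has these autocorrelations. At $r=4$, it gives $(D_2,D_3,D_4)=(-237,-92,111)/436$ and
$$
f=\tfrac1{109}(1-x)^2(444x^2+704x+283),\qquad x=\cos\theta .
$$
The quadratic factor has no real zero. Hence $\delta_{1,1}(4)=353/872\approx0.405$, against $17/36\approx0.472$ for the gapped sequence $(1,0,-2,0,1)/\sqrt6$.

## 6 Conclusion

Under $m$-dependence, nonnegativity of the symbol determines how far the optimal-$k$ family extends. It forces an order comparable to $(k+1)(m+1)$, with limiting constant $2/\pi$. Gapped sequences are longer than necessary by a factor that tends to $\pi/2$ as $k$ and $m$ grow. For fixed $k$ and large orders, their excess variance at independence is larger than necessary by a factor of about $m+1$.

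Some questions remain. We have not found $r_{k,m}$ exactly in general. The constant $A$ is not optimized, so for small $k$ the gapped sequence supplies the better upper bound. The constants $\kappa_k$ are not explicit, and we have no general formula for $\delta_{k,m}(r)$ between $r_{k,m}$ and $\kappa_k(m+1)$.

## Appendix A

We begin with four lemmas, in which $m\ge1$ and all implied constants are absolute.

Let $p_l$ be the orthonormal polynomials for the weight $w(y)=(1-y^2)^{K-1/2}$ on $[-1,1]$. For $\nu>K$, put
$$
u_\nu(\phi)=\sin^K\!\phi\;p_{\nu-K}(\cos\phi),\qquad Q(\phi)=\frac{K(K-1)}{\sin^2\phi}.
$$
The first positive zero of $u_\nu$ is $\zeta_\nu$. We use two standard facts (Szegő, 1975, (4.7.11), (4.3.3) and (15.3.1)). First,
$$
u_\nu''+(\nu^2-Q)u_\nu=0,\qquad\int_0^\pi u_\nu^2\,d\phi=1. \tag{10}
$$
Second, the Gauss rule for $w$ at the zeros of $p=p_{\nu-K}$ is exact up to degree $2(\nu-K)-1$, and its weight at a zero $y_0$ is $2\nu/\{(1-y_0^2)p'(y_0)^2\}$.

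**Lemma 1.** *(a) The sequence $\zeta_\nu$ is decreasing, $\nu\zeta_\nu$ is nonincreasing, and $Q(\zeta_\nu)\le\nu^2$.*

*(b) We have $N\ge\max\{K+2,\ \sqrt{k(k+1)}/\sin\phi_0,\ j_{k+1/2}/\phi_0\}$, and $N$ has the expansion on the right side of (3).*

*Proof of Lemma 1.* For $0<b\le\pi/2$, let $\Lambda(b)$ be the lowest Dirichlet eigenvalue of $-d^2/d\phi^2+Q$ on $(0,b)$. After rescaling,
$$
\Lambda(b)=\inf\Big\{\int_0^1\{b^{-2}v'(x)^2+Q(bx)v(x)^2\}\,dx:\ v\in H_0^1(0,1),\ \int_0^1v^2=1\Big\}.
$$
This shows that $\Lambda$ is strictly decreasing and that $\Lambda(b)\ge Q(b)$. Since $b/\sin(bx)$ increases with $b$, the product $b^2\Lambda(b)$ is nondecreasing. Since $b/\sin(bx)\ge1/x$, this product is at least $j_{K-1/2}^2$, the lowest eigenvalue on $(0,1)$ for the potential $K(K-1)/x^2$.

The function $u_\nu$ has no zero in $(0,\zeta_\nu)$, so it is the ground state there and $\Lambda(\zeta_\nu)=\nu^2$. This proves (a) and shows that $N=\lceil\Lambda(\phi_0)^{1/2}\rceil$. Together with $\zeta_{K+1}=\pi/2$, it also gives the lower bounds in (b).

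If $K=1$, then $N=2M$ and the expansion holds. Let $K\ge2$, and put
$$
Q_0=Q(\phi_0)\asymp K^2M^2,\qquad\beta=-Q'(\phi_0)=2Q_0\cot\phi_0\asymp K^2M^3.
$$
The Dirichlet operator $-d^2/dt^2+\beta t$ on $(0,\infty)$ has lowest eigenvalue $\alpha_0\beta^{2/3}$, with eigenfunction $v(t)=\mathrm{Ai}(\beta^{1/3}t-\alpha_0)$. Convexity gives $Q(\phi_0-t)\ge Q_0+\beta t$, so $\Lambda(\phi_0)\ge Q_0+\alpha_0\beta^{2/3}$.

For the reverse bound, use the test function $\chi v$. Here $0\le\chi\le1$, $\chi=1$ on $[0,\phi_0/4]$, $\chi=0$ beyond $\phi_0/2$, and $\chi'=O(M)$. Integration by parts gives
$$
\int[\{(\chi v)'\}^2+\beta t\chi^2v^2]=\alpha_0\beta^{2/3}\int\chi^2v^2+\int\chi'^2v^2 .
$$
As $\beta^{1/3}\phi_0$ is bounded below, $\int v^2=O(\int\chi^2v^2)$. On the support of $\chi$ we have $Q(\phi_0-t)=Q_0+\beta t+O(K^2M^4t^2)$. Also $\int t^2v^2=O(\beta^{-2/3})\int v^2$. Hence
$$
\Lambda(\phi_0)=Q_0+\alpha_0\beta^{2/3}+O(K^{2/3}M^2).
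$$
Taking the square root gives $N=Q_0^{1/2}+\alpha\,Q_0^{1/6}\cot^{2/3}\phi_0+O(M)$, which is the stated expansion. ∎

**Lemma 2.** *The functions $s_1,s_2$ in (9) belong to $\mathcal T_m$. For $r>k$ and $f\in\mathcal F_{r,k}$, put $\mu_j=\langle fs_j\rangle/\langle s_j\rangle$. Then*
$$
\mu_2\ge\frac{\sin^2\zeta_{r+M}}{\sin^2\phi_0}\,\mu_1 .
$$
*When $m=1$, equality holds for some $f\in\mathcal F_{r,k}$.*

*Proof of Lemma 2.* The numerator of $s_1$ is a polynomial of degree $M$ in $\cos\theta$ with a double zero at $\cos(\pi/M)$. So $s_1$ has degree $m-1$ and $s_2$ has degree $m$.

The polynomial $\{\cos\theta-\cos(\pi/M)\}s_1$ has degree less than $M$ and vanishes at the $M$ equally spaced points $(2j+1)\pi/M$. Its average is therefore zero, which gives $\langle s_2\rangle=2\sin^2\phi_0\,\langle s_1\rangle$.

Let $\nu=r+M$. We can write $(fs_1)(2\phi)=\sin^{2K}\!\phi\;G(\cos\phi)$, where $G$ is an even polynomial of degree at most $2(\nu-K)-4$ that is nonnegative on $[-1,1]$. Every Gauss node satisfies $1-y^2\ge\sin^2\zeta_\nu$, so
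$$
\langle fs_2\rangle=\frac2\pi\int_{-1}^1(1-y^2)Gw\,dy\ \ge\ \frac{2\sin^2\zeta_\nu}\pi\int_{-1}^1Gw\,dy=2\sin^2\zeta_\nu\,\langle fs_1\rangle .
$$
When $m=1$ we have $s_1=1$, and equality holds for $G$ proportional to $p_{\nu-K}(y)^2/(y^2-\cos^2\zeta_\nu)^2$. ∎

The construction uses one symbol for each zero $\vartheta$ of $u_\nu$. The next lemma shows that the first few Fourier coefficients of this symbol are close to those of a point mass at $\pm2\vartheta$, and gives the error exactly.

**Lemma 3.** *For a zero $\vartheta\in(0,\pi)$ of $u_\nu$, define*
$$
q_\vartheta(\phi)=\frac{\sin^2\vartheta}{2\nu}\,\frac{u_\nu(\phi)^2}{(\cos\phi-\cos\vartheta)^2},\qquad f_\vartheta(2\phi)=\frac\pi2\{q_\vartheta(\phi)+q_\vartheta(\pi-\phi)\}.
$$
*Then $f_\vartheta\in\mathcal F_{\nu-1,k}$ and, for $c\ge1$,*
$$
\langle f_\vartheta\cos c\theta\rangle=\cos2c\vartheta+\frac1{2\nu}\sum_{|a|<c}\tau_aL_{c-|a|}(2\vartheta), \tag{11}
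$$
*where*
$$
L_b(\theta)=1+2\sum_{j=1}^{b-1}\cos j\theta-(2b-1)\cos b\theta,\qquad\tau_a=\int_0^\pi\cos(2a\phi)\,u_\nu^2\,d\phi .
$$
*Moreover, $\tau_0=1$ and $|\tau_a|\le3K/\nu$ for $0<|a|\le\nu/2$.*

*Proof of Lemma 3.* Write $y=\cos\phi$, $y_0=\cos\vartheta$ and $p=p_{\nu-K}$. The function $q_\vartheta\ge0$ is a polynomial in $y$ of degree $2\nu-2$ that is divisible by $(1-y^2)^K$. Its even part is a polynomial in $\cos2\phi$ of degree $\nu-1$ that is divisible by $(1-\cos2\phi)^K$. The Gauss rule applied to $p^2/(y-y_0)^2$ gives $\int_0^\pi q_\vartheta\,d\phi=1$. Hence $f_\vartheta\in\mathcal F_{\nu-1,k}$. The orthogonality of $p$ to $p/(y-y_0)$ also gives $\int_0^\pi(y-y_0)q_\vartheta\,d\phi=0$.

Let $T_j$ and $U_j$ be the Chebyshev polynomials. Then
$$
X_j:=\frac{T_j(y)-T_j(y_0)}{y-y_0}=\sum_{|i|<j}T_{|i|}(y)\,U_{j-1-|i|}(y_0),
$$
because both sides satisfy $X_{j+1}=2y_0X_j-X_{j-1}+2T_j(y)$ with $X_0=0$ and $X_1=1$. Also,
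$$
T_j(y)=T_j(y_0)+T_j'(y_0)(y-y_0)+(y-y_0)^2\,\partial X_j/\partial y_0 .
$$
Taking $j=2c$ and integrating against $q_\vartheta$ gives
$$
\langle f_\vartheta\cos c\theta\rangle=T_{2c}(y_0)+\frac{1-y_0^2}{2\nu}\int_0^\pi\frac{\partial X_{2c}}{\partial y_0}\,u_\nu^2\,d\phi .
$$
The terms with odd $i$ integrate to zero, since $u_\nu^2$ is symmetric about $\pi/2$. Formula (11) now follows from
$$
(1-y_0^2)U_{2b-1}'(y_0)=U_{2b-2}(y_0)-(2b-1)T_{2b}(y_0)=L_b(2\vartheta).
$$

It remains to bound $\tau_a$. Expanding $\int_{-1}^1(yp^2w)'dy=0$ gives
$$
1+2(\nu-K)=(2K-1)\int_{-1}^1\frac{y^2}{1-y^2}\,p^2w\,dy .
$$
Thus $\int_0^\pi u_\nu^2\sin^{-2}\!\phi\,d\phi=2\nu/(2K-1)$, and so $\int_0^\pi Qu_\nu^2\,d\phi\le K\nu$.

By (10), the function $z=u_\nu^2$ satisfies $z'''+4(\nu^2-Q)z'-2Q'z=0$. Multiply by $\sin2a\phi$ and integrate by parts. The boundary terms vanish because $z$ has zeros of order $2K$ at $0$ and $\pi$. Using $Q'=-2Q\cot\phi$, we obtain
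$$
2a(\nu^2-a^2)\tau_a=\int_0^\pi Qu_\nu^2\,(2a\cos2a\phi-\cot\phi\,\sin2a\phi)\,d\phi .
$$
The expression in parentheses is at most $4|a|$ in absolute value. Hence $|\tau_a|\le2K\nu/(\nu^2-a^2)\le3K/\nu$ for $0<|a|\le\nu/2$. ∎

The last lemma provides the margin needed to absorb the error term in (11).

**Lemma 4.** *There is an absolute constant $A_0\ge4$ with the following property. Let $A\ge A_0$ be an integer, $\nu=N+AM$ and $\eta=AM/\nu$. If $H\in\mathcal T_m$ and $H(2\vartheta)\ge0$ for every zero $\vartheta\in(0,\pi)$ of $u_\nu$, then*
$$
\langle H\rangle\ge\frac\eta6\,\langle|H|\rangle .
$$

*Proof of Lemma 4.* Write $\zeta=\zeta_\nu$. By Lemma 1(a), $\zeta\le N\zeta_N/\nu\le(1-\eta)\phi_0$. Recall that $\phi_0\le\pi/4$.

*Step 1: polynomials that are nonnegative on an arc.* Suppose that $P\in\mathcal T_m$ is nonnegative on $[2\zeta,\pi]$. Put $x=\cos\theta$, $\xi_1=\cos2\zeta$ and $\xi_0=\cos(\pi/M)$.

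By Lukács' theorem (Szegő, 1975, Theorem 1.21.1), $P$ has the form $S_1+(1+x)(\xi_1-x)S_2$ or $(1+x)S_1+(\xi_1-x)S_2$. Here $S_1,S_2$ are squares of real polynomials, and each term has degree at most $m$. In either case,
$$
P=P_1+(\xi_1-x)P_2,\qquad P_1,P_2\ge0\text{ on }[-1,1],\quad\deg P_2\le m-1 .
$$
The inequality of Fejér (1916) states that $\langle P_2\cos\theta\rangle\le\xi_0\langle P_2\rangle$ for every nonnegative $P_2\in\mathcal T_{m-1}$. Hence $\langle P\rangle\ge(\xi_1-\xi_0)\langle P_2\rangle$.

The negative part of $P$ is at most $(1-\xi_1)P_2$, and
$$
\frac{\xi_1-\xi_0}{1-\xi_0}=1-\frac{\sin^2\zeta}{\sin^2\phi_0}\ge\frac{\sin\phi_0-\sin\zeta}{\sin\phi_0}\ge\frac\eta{\sqrt2}.
$$
Therefore
$$
\langle|P|\rangle\le\Big\{1+\frac{2(1-\xi_1)}{\xi_1-\xi_0}\Big\}\langle P\rangle\le\frac3\eta\,\langle P\rangle . \tag{12}
$$

*Step 2: spacing of the zeros.* Let $t=(3\pi^2\phi_0/\nu^2)^{1/3}$. Since $\nu\phi_0\ge2\pi$, we have $t\le\phi_0$. For $\zeta+t\le\phi\le\pi-\zeta-t$, the bound $Q(\zeta)\le\nu^2$ gives
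$$
\nu^2-Q(\phi)\ge\nu^2\,\frac{\sin t\,\sin(2\zeta+t)}{\sin^2(\zeta+t)}\ge\frac{\nu^2t}{\sqrt2\,(\zeta+t)}\ge\frac{\nu^2t}{3\phi_0}=\frac{\pi^2}{t^2}.
$$
The second inequality uses $\sin(2\zeta+t)\ge\sin(\zeta+t)\cos\zeta$ and the concavity of the sine.

By Sturm's comparison theorem, every closed subinterval of length $t$ in this range contains a zero of $u_\nu$. Consecutive zeros in $[\zeta,\pi-\zeta]$ are thus at most $3t$ apart. The points $2\vartheta$ run from $2\zeta$ to $2\pi-2\zeta$ with spacing at most $h=6t$, where
$$
h\le3\pi/M,\qquad M^2h^2=O\{(M/\nu)^{4/3}\}=O(\eta/A). \tag{13}
$$

*Step 3: from the zeros to the arc.* Linear interpolation between the points $2\vartheta$ gives
$$
H(\theta)\ge-\frac{h^2}8\max_{|\theta'-\theta|\le h}|H''(\theta')|,\qquad2\zeta\le\theta\le\pi. \tag{14}
$$
Let $\Phi_l(\theta)=\sin^2(l\theta/2)/\{l\sin^2(\theta/2)\}$ be the Fejér kernel, and normalize convolution by $1/(2\pi)$. Comparing Fourier coefficients shows that $H=H*(2\Phi_{2M}-\Phi_M)$.

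For $|\theta|\le\pi$, we have $\Phi_l''(\theta)=O\{l^3/(1+l^2\theta^2)\}$. This follows from the Fourier series when $|\theta|\le1/l$, and by direct differentiation otherwise. Next, the polynomial
$$
\Psi(\theta)=\Phi_M(\theta)+\Phi_M(\theta-\pi/M)+\Phi_M(\theta+\pi/M)
$$
belongs to $\mathcal T_m$ and has average $3$. Its three numerators are $\sin^2(M\theta/2)$ and, twice, $\cos^2(M\theta/2)$, so $\Psi(\theta)\ge4M/(M|\theta|+\pi)^2$.

As $h\le3\pi/M$, it follows that the maximum in (14) is at most $A_1M^2(|H|*\Psi)(\theta)$ for an absolute constant $A_1$. Set $Z=A_1M^2h^2(|H|*\Psi)/8$. Then $Z\in\mathcal T_m$, $Z\ge0$, and $H+Z\ge0$ on $[2\zeta,\pi]$. By (13), $\langle Z\rangle\le A_2(\eta/A)\langle|H|\rangle$ for an absolute constant $A_2$.

Applying (12) to $H+Z$ yields
$$
\langle|H|\rangle\le\frac3\eta\langle H\rangle+\frac4\eta\langle Z\rangle\le\frac3\eta\langle H\rangle+\frac{4A_2}A\langle|H|\rangle .
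$$
The lemma follows with $A_0=\max(4,8A_2)$. ∎

### Proof of Theorem 1

*Lower bound.* The symbol of a $(k,m)$-sequence of order $r$ has $\mu_1=\mu_2=1$ in Lemma 2. Hence $\zeta_{r+M}\le\phi_0$, and so $r\ge N-M$.

*Cases of equality.* If $k=0$, then $N=2M$, and the gapped first difference has order $M$.

If $m=1$, take $r=N-2\ge K$. The symbol that attains equality in Lemma 2 has $1-D_1=\sin^2\zeta_N/\sin^2\phi_0\le1$, so $D_1\ge0$. The normalized coefficients of $(1-z)^K$ alternate in sign and have $D_1<0$. A convex combination of the two symbols lies in $\mathcal F_{r,k}$ and has $D_1=0$.

*Upper bound.* Fix an integer $A\ge\max(A_0,132)$, and let $\nu=N+AM$ and $\eta=AM/\nu$. Lemma 1(b) gives $N\ge2(K-1)M/\pi$, so $\nu\ge2KM/\pi$. Since $m\le\nu/2$, Lemma 3 gives
$$
\sum_{|a|<m}|\tau_a|\le1+6KM/\nu\le1+3\pi<11 .
$$

For $\lambda\in\mathbb R^m$, let $\ell_\lambda$ be the linear functional on $\mathcal T_m$ with $\ell_\lambda(1)=1$ and $\ell_\lambda(\cos c\theta)=\lambda_c$. Consider the equations
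$$
\lambda_c=-\frac1{2\nu}\sum_{|a|<c}\tau_a\,\ell_\lambda(L_{c-|a|}),\qquad c=1,\dots,m. \tag{15}
$$
The right side is affine in $\lambda$, and its value at $\lambda=0$ has maximum norm at most $11/(2\nu)$. The absolute values of the nonconstant coefficients of $L_b$ sum to $4b-3\le4M$. The Lipschitz constant in the maximum norm is therefore at most $22M/\nu\le1/2$. So (15) has a solution with $\max_c|\lambda_c|\le11/\nu$.

Let $H\in\mathcal T_m$ be nonnegative at all the points $2\vartheta$. Each cosine coefficient of $H$ is at most $2\langle|H|\rangle$ in absolute value. By Lemma 4,
$$
\ell_\lambda(H)\ge\langle H\rangle-\frac{22M}\nu\langle|H|\rangle\ge\eta\Big(\frac16-\frac{22}A\Big)\langle|H|\rangle\ge0 .
$$
By Farkas' lemma, there are weights $\omega_\vartheta\ge0$ such that $\ell_\lambda(H)=\sum_\vartheta\omega_\vartheta H(2\vartheta)$ for all $H\in\mathcal T_m$. They sum to one because $\ell_\lambda(1)=1$.

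The mixture $f=\sum_\vartheta\omega_\vartheta f_\vartheta$ belongs to $\mathcal F_{\nu-1,k}$. By (11) and (15), $\langle f\cos c\theta\rangle=0$ for $c=1,\dots,m$. Hence $f$ is the symbol of a $(k,m)$-sequence of order $\nu-1$. This proves (a).

Part (b) follows from (a) and Lemma 1(b), since $M=O(1/\sin\phi_0)$. ∎

### Proof of Theorem 2

(a) The subspace $\{d:C_0=\dots=C_k=0\}$ of $\mathbb R^{r+1}$ has dimension $r-k$. Let $f\in\mathcal F_{r,k}$ be the average of the symbols of an orthonormal basis of this subspace. Bessel's inequality, applied to the vector $(e^{\mathrm ij\theta})_{j=0}^r$, gives $f\le(r+1)/(r-k)$. Thus
$$
1+2\delta_k(r)\le\langle f^2\rangle\le\frac{r+1}{r-k},
$$
which is the stated bound on $\rho^2$.

Now write the symbol of an optimal-$k$ sequence as $1+F$, and let $\Pi$ be the orthogonal projection onto $\mathcal T_m$. Give $\mathcal T_m$ the $\ell^1$ norm of the complex Fourier coefficients. The operator $W\mapsto\Pi(WF)$ has norm at most
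$$
2\sum_{c=1}^{2m}|D_c|\le\{8m\,\delta_k(r)\}^{1/2}=\rho .
$$
If $\rho\le1/2$, the Neumann series gives a solution $W\in\mathcal T_m$ of $W+\Pi(WF)=1$ with $\|W-1\|\le\rho/(1-\rho)\le1$. In particular, $0\le W\le1/(1-\rho)$.

The product $f=W(1+F)$ satisfies $\Pi f=1$, so it belongs to $\mathcal F_{r+m,k}$ and is the symbol of a $(k,m)$-sequence. Since $f-1=(I-\Pi)(WF)$,
$$
\langle(f-1)^2\rangle\le\langle W^2F^2\rangle\le(1-\rho)^{-2}\langle F^2\rangle .
$$
By (5), this is the upper bound. The lower bound holds because (7) adds constraints.

(b) The solution of (6) with $D_1=\dots=D_m=0$ and least Euclidean norm is (8). It has $\delta=V_{k,m}^{-1}(1,1)/4$. It therefore suffices to show that its symbol is eventually nonnegative along every sequence of pairs $(r,m)$ with $r/(m+1)\to\infty$.

Write (8) as $D_c=-P_{r,m}(c/r)/(2r)$. Then $P_{r,m}$ is the even polynomial of degree at most $2k$ with
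$$
\frac1r\sum_{c=m+1}^rP_{r,m}(c/r)\,(c/r)^{2j}=\mathbf 1\{j=0\},\qquad j=0,\dots,k .
$$
By convergence of Riemann sums, its coefficients converge to those of the even polynomial $P$ of degree at most $2k$ with $\int_0^1P(t)t^{2j}dt=\mathbf 1\{j=0\}$ for $j=0,\dots,k$. The symbol is $1-G_{r,m}(r\theta)$, where
$$
G_{r,m}(x)=\frac1r\sum_{c=m+1}^rP_{r,m}(c/r)\cos(cx/r)\ \longrightarrow\ G(x)=\int_0^1P(t)\cos(xt)\,dt
$$
locally uniformly in the complex plane. Both $1-G_{r,m}$ and $1-G$ are divisible by $x^{2K}$. Hence $(1-G_{r,m})/x^{2K}\to(1-G)/x^{2K}$ locally uniformly as well.

The function $G$ is the frequency response of continuous least squares polynomial smoothing. The stability theorem for this smoother states that $|G(x)|<1$ for all real $x\ne0$ (Wilf, 1964; Lorch and Szego, 1966; Trench, 1967). Also $\int_0^1P(t)t^{2K}dt\ne0$, since otherwise $P$ would be orthogonal to $t^2P$. Thus $(1-G)/x^{2K}$ is strictly positive on the whole real line, including the origin.

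Summation by parts gives $|G_{r,m}(x)|\le B_k/x$ for $0<x\le\pi r$, where $B_k$ depends only on $k$ once $r/(m+1)$ is large. The symbol is therefore nonnegative when $B_k\le r\theta\le\pi r$. By uniform convergence, it is eventually nonnegative when $0\le r\theta\le B_k$ as well. This proves the existence of $\kappa_k$.

Finally, $4r\,\delta_{k,m}(r)=P_{r,m}(0)\to P(0)=\int_0^1P^2>0$. ∎

### Proof of Theorem 3

(a) Since $r+M<N$, we have $R>1$. The other bound on $R$ is the inequality $Q(\zeta_{r+M})\le(r+M)^2$ of Lemma 1(a).

By (4), the two values of $E\hat\sigma^2/\sigma^2$ are $\mu_1$ and $\mu_2$. If both lie within $b$ of one, Lemma 2 gives $1+b\ge R(1-b)$. Hence $b\ge(R-1)/(R+1)$.

(b) If $r\ge r_{k,m}$, use (2) with a $(k,m)$-sequence. Now let $r<r_{k,m}$, and suppose that an unbiased estimator of the stated form exists.

The vectors $(D_1,\dots,D_m)$ arising from $\mathcal F_{r,k}$ form a compact convex set that omits the origin. So there is an $a\in\mathbb R^m$ with $\sum_ca_cD_c>0$ on this set. If the set is empty, take $a=0$. Let $\Gamma$ be the symmetric Toeplitz matrix of size $r+1$ that has $a_c$ on its $c$th off-diagonals for $1\le c\le m$, and zeros elsewhere. Then $d^T\Gamma d>0$ for every nonzero $d$ with $C_0=\dots=C_k=0$.

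Let $B_i$ be the matrix with entries $x_{i+j}^p$, for $0\le j\le r$ and $0\le p\le k$. We have just seen that $\Gamma$ is positive definite on the kernel of $B_i^T$. By compactness of the unit sphere, there is a $b>0$ such that $\Gamma+bB_iB_i^T$ is positive definite for all $i$. Consequently,
$$
\Sigma_i(t)=(1-t)I+t\Gamma+bB_iB_i^T
$$
is positive definite for $0\le t\le1$. Let $\Omega_i(t)$ be the expectation of $\psi_i$ under the centred normal law with covariance $\Sigma_i(t)$.

Unbiasedness at $g=0$ and independent errors of every variance implies that $\int\psi_i(y)e^{-\epsilon\|y\|^2}dy<\infty$ for every $\epsilon>0$. For complex $t$ in a small neighbourhood of $[0,1]$, the real part of $\Sigma_i(t)^{-1}$ is uniformly positive definite. By dominated convergence, $\Omega_i$ is analytic in that neighbourhood.

For small $t\ge0$, the values $\sigma^2=1-t$ and $\gamma_c=ta_c$ have a positive spectral density. They therefore define a stationary Gaussian $m$-dependent process. Give the $k+1$ coefficients of $g$ independent centred normal laws with variance $b$, independent of the errors. Then $(Y_i,\dots,Y_{i+r})$ is centred normal with covariance $\Sigma_i(t)$. Unbiasedness and Tonelli's theorem give
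$$
\sum_i\Omega_i(t)=1-t
$$
for small $t\ge0$, and analyticity extends this identity to $t=1$.

Since $\psi_i\ge0$ and $\Sigma_i(1)$ is positive definite, every $\psi_i$ must vanish almost everywhere. This contradicts unbiasedness. The last assertion of the theorem is the case $r=n-1$. ∎
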